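\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\map}{\mathcal{M}}
\newcommand{\erules}{\mathcal{R}}
\newcommand{\Cst}{\mathcal{C}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\UCQ}{UCQ$^{\neq,\C}$}
\newcommand{\CQ}{CQ$^{\neq,\C}$}
\newcommand{\poss}{\mathtt{poss}}
\newcommand{\vars}[1]{\mathtt{vars}(#1)}
\newcommand{\consts}[1]{\mathtt{consts}(#1)}
\newcommand{\Mod}{\mathtt{Mod}}
\newcommand{\cert}{\mathtt{cert}}

\title{Minimally Complete Abstractions in Ontology-Based Data Access:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
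\maketitle

\begin{abstract}
In ontology-based data access, an abstraction of a source query is a translation of that query into the vocabulary of the ontology. Leclère, Mugnier and Pérution-Kihli studied abstractions in \UCQ, the class of unions of conjunctive queries with restricted inequalities and a test for constants, under the certain answer semantics. They proved that if a source query of this class has a complete abstraction through a GLAV mapping, then a single query of the class is a minimally complete abstraction of it for every ontology made of existential rules. We give a short, constructive and self-contained proof. Exchanging two universal quantifiers shows that it suffices to express the \emph{possible} answers to the source query. A formula for these answers is obtained by turning the joins of the mapping rules into inequalities. The proof needs no universal models and no enumeration of partitions of query terms.
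\end{abstract}

\section{Introduction}

Ontology-based data access (OBDA) lets users query data sources in the vocabulary of an ontology, to which the sources are linked by a mapping \cite{Poggi08}. \emph{Query abstraction} starts from a query on the sources and asks for an ontological query with the same answers \cite{Lutz18,Cima19}. The mapping may lose too much information for such a \emph{perfect} abstraction to exist. One then looks for a \emph{minimally complete} abstraction, which keeps all the answers and adds as few as possible.

Leclère, Mugnier and Pérution-Kihli \cite{LMP} identified a small language for this purpose. The class \UCQ{} enriches unions of conjunctive queries (UCQs) with a predicate $\C$, which holds of constants only, and with inequalities between terms that denote constants. Their main theorem states that a source \UCQ{} having a complete abstraction through the mapping has a minimally complete one in \UCQ. Minimality is with respect to all ontological queries under the certain answer semantics, and the same abstraction works for every ontology.

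Their proof splits the source query according to all admissible partitions of its terms and chases each piece with the mapping. It then combines four facts: a criterion for the existence of complete abstractions, the evaluation of certain answers on a universal model, the commutation of the chase with groundings of the pieces, and an inclusion between the sets of models of two databases. Their running example suggests a more direct route.

\begin{example}[from \cite{LMP}]\label{ex:intro}
Let $Q_S(u)=\exists v.\,s_1(u,v)$ and let $\map$ consist of the rules
\[
s_1(x,y)\to p(x,y),\qquad s_1(x,x)\to r(x),\qquad s_2(x)\to p(x,x),\qquad s_3(x)\to\exists y.\,p(x,y).
\]
An ontological instance is compatible with some database containing $s_1(a,b)$ exactly when it contains $p(a,b)$ and, unless $a\neq b$, also $r(a)$. Writing this condition as a query gives
\[
\exists v.\ \C(v)\land p(u,v)\land\big(u\neq v\lor r(u)\big),
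\]
which is equivalent to the minimally complete abstraction computed in \cite{LMP}.
\end{example}

We show that this reasoning proves the theorem in general. It has two steps.

\smallskip\noindent\textbf{(1) Removing the ontology.}
A tuple is a possible answer for an ontological instance if it answers the source query on some compatible database. A query is a complete abstraction iff it returns all possible answers on every model of the ontology (Proposition~\ref{prop:poss}). Hence a query that returns exactly the possible answers is minimally complete, whatever the ontology.

\smallskip\noindent\textbf{(2) Expressing the possible answers.}
We move the joins and constants of each mapping rule from its body to its head, where they become inequalities. Applying the resulting rules to the source query gives a formula for the possible answers (Lemma~\ref{lem:phi}). When a complete abstraction exists, the disjunctive normal form of this formula yields a \UCQ.

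\smallskip
The theorem is that of \cite{LMP}; our contribution is the proof, which relies only on the definitions below.

\section{Preliminaries}

We work in the setting of \cite{LMP}.

\smallskip\noindent\textbf{Instances and queries}
Terms are variables or constants from an infinite set $\Cst$. An \emph{instance} is a possibly infinite set of atoms, and a \emph{database} is a finite instance without variables. A \emph{homomorphism} $h:A\to I$ is a substitution of the variables of $A$ such that $h(A)\subseteq I$; substitutions fix constants. An $n$-ary \emph{query} is any function $Q$ that assigns to each instance $I$ over its schema a set $Q(I)\subseteq\consts{I}^n$. An inequality between two constants is true iff they are different, whether or not they occur in the instance at hand.

\smallskip\noindent\textbf{The class \UCQ}
A \CQ{} consists of a finite set $A$ of \emph{standard} atoms, a tuple $\vec t$ of answer terms, and finitely many atoms $\C(u)$ and $u\neq u'$, subject to two conditions:
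\begin{enumerate}
\item every variable of the query, and every term of $\vec t$, occurs in $A$;
\item every variable of an inequality occurs in $\vec t$ or in a $\C$-atom.
\end{enumerate}
A \emph{match} in $I$ is a homomorphism $h:A\to I$ that sends $\vec t$ and the arguments of the $\C$-atoms to constants and makes the inequalities true. It produces the answer $h(\vec t)$. A \UCQ{} is a finite union of such queries of the same arity. Empty conjunctions and empty unions are allowed.\footnote{As in \cite{LMP}, equalities are eliminated by substitution, so $\vec t$ may contain constants and repetitions. To restore a common tuple of answer variables $x_1,\dots,x_n$, add the equalities $x_i=t_i$ and, for each $i$, a copy of a standard atom containing $t_i$ with $x_i$ in place of $t_i$.}

\smallskip\noindent\textbf{Rules and OBDA}
An \emph{existential rule} has the form $B\to\exists\vec z.\,H$, where the body $B$ and the head $H$ are finite conjunctions of atoms, $\vec z$ lists the variables of $H$ that are not in $B$, and $\consts{H}\subseteq\consts{B}$. An instance satisfies the rule if every homomorphism from $B$ into it extends to $H$. An \emph{OBDA specification} $\Sigma=(S,O,\map,\erules)$ consists of disjoint schemas $S$ and $O$, a (GLAV) \emph{mapping} $\map$, i.e., a finite set of rules with bodies over $S$ and heads over $O$, and an \emph{ontology} $\erules$, i.e., a finite set of rules over $O$. Throughout, $D$ ranges over $S$-databases and $I$ over $O$-instances. The models of $D$ and the certain answers to a query $Q$ over $O$ are
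\[
\Mod_\Sigma(D)=\{I\mid D\cup I\models\map\text{ and }I\models\erules\},
\qquad
Q^{\cert}(D,\Sigma)=\bigcap_{I\in\Mod_\Sigma(D)}Q(I).
\]

\smallskip\noindent\textbf{Query abstraction}
Let $Q_S$ be a query over $S$. A query $Q$ over $O$ is a \emph{complete} $\Sigma$-abstraction of $Q_S$ if $Q_S(D)\subseteq Q^{\cert}(D,\Sigma)$ for all $D$, and a \emph{perfect} one if equality holds for all $D$. A complete $\Sigma$-abstraction $Q$ is \emph{minimally complete} if $Q^{\cert}(D,\Sigma)\subseteq Q'^{\,\cert}(D,\Sigma)$ for all $D$ and all complete $\Sigma$-abstractions $Q'$ of $Q_S$. Here $Q'$ is any query in the abstract sense above. An \emph{$\map$-abstraction} is a $\Sigma$-abstraction with $\erules=\emptyset$.

\section{Capturing Minimally Complete and Perfect Abstractions}

We prove the following two statements, which are Theorem~12 and Corollary~13 in the extended version of \cite{LMP}.

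\begin{theorem}[Minimal completeness]\label{th:main}
Let $\map$ be a mapping and let $Q_S$ be a \UCQ{} that has a complete $\map$-abstraction. From $\map$ and $Q_S$ one can compute a \UCQ{} $Q_O$ that is a minimally complete $\Sigma$-abstraction of $Q_S$ for every specification $\Sigma$ with mapping $\map$.
\end{theorem}

\begin{corollary}[Perfectness]\label{cor:perfect}
If a \UCQ{} has a perfect $\Sigma$-abstraction, then it has one in \UCQ.
\end{corollary}

\noindent\textbf{From certain answers to possible answers}
Fix $\map$ and an $n$-ary \UCQ{} $Q_S$. The set of \emph{possible answers} for an $O$-instance $I$ is
\[
\poss(I)=\bigcup_{D\,:\ D\cup I\models\map}Q_S(D).
\]
This set does not depend on the ontology.

\begin{proposition}\label{prop:poss}
A query $Q$ is a complete $\Sigma$-abstraction of $Q_S$ iff $\poss(I)\subseteq Q(I)$ for every $I\models\erules$.
\end{proposition}

\begin{proof}
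Both sides say that $Q_S(D)\subseteq Q(I)$ for all pairs $(D,I)$ such that $D\cup I\models\map$ and $I\models\erules$.
\end{proof}

\noindent\textbf{A formula for the possible answers}
Let $m=B\to\exists\vec z.\,H$ be a rule of $\map$. In $B$, replace each occurrence of a constant, and each occurrence of a variable other than its first, by a fresh variable $y$, and write $u_y$ for the term that $y$ replaces. The resulting body $B_m$ has no constants and no repeated variables. The homomorphisms from $B$ correspond to the homomorphisms from $B_m$ that identify each $y$ with $u_y$. Hence $m$ is equivalent to
\[
B_m\to\theta_m,\qquad\text{where}\quad\theta_m=\Big(\bigvee_y y\neq u_y\Big)\lor\exists\vec z.\,H.
\]
Now let $q$ be a disjunct of $Q_S$, with standard atoms $A$, inequalities $E$ and answer tuple $\vec t$. We ignore its $\C$-atoms, which always hold on databases. Applying the new rules to $A$ gives the finite formula
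\[
\Phi_q=E\land\bigwedge_{m\in\map}\ \bigwedge_{g:B_m\to A}g(\theta_m),
\]
in which quantified variables are renamed apart. The free variables of $\Phi_q$ belong to $\vars{A}$. A \emph{valuation} of $q$ is a map $\nu:\vars{A}\to\Cst$.

\begin{example}
In Example~\ref{ex:intro}, the second rule becomes $s_1(x,y)\to y\neq x\lor r(x)$, and the other rules are unchanged. Only the first two rules apply to $A=\{s_1(u,v)\}$, so $\Phi_q=p(u,v)\land(v\neq u\lor r(u))$.
\end{example}

\begin{lemma}\label{lem:phi}
For every $I$, the set $\poss(I)$ consists of the tuples $\nu(\vec t)$ such that $q$ is a disjunct of $Q_S$ with answer tuple $\vec t$, $\nu$ is a valuation of $q$, and $I\models\nu(\Phi_q)$.
\end{lemma}

\begin{proof}
A valuation $\nu$ is a match of $q$ in $D$ iff $\nu(E)$ is true and $\nu(A)\subseteq D$. Source atoms occur only in rule bodies, so deleting atoms from $D$ preserves $D\cup I\models\map$. We may therefore take $D=\nu(A)$: the possible answers are the tuples $\nu(\vec t)$ such that $\nu(E)$ is true and $\nu(A)\cup I\models\map$.

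Since $B_m$ has no constants and no repeated variables, a homomorphism from $B_m$ to an instance is just a choice, for each atom of $B_m$, of an atom with the same predicate. The homomorphisms $B_m\to\nu(A)$ are thus exactly the maps $\nu\circ g$ with $g:B_m\to A$. So $\nu(A)\cup I\models\map$ iff $I\models\nu(g(\theta_m))$ for all $m$ and $g$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
It suffices to construct a \UCQ{} $Q_O$ with $Q_O(I)=\poss(I)$ for all $I$. Indeed, by Proposition~\ref{prop:poss}, such a query is a complete $\Sigma$-abstraction, and every complete $\Sigma$-abstraction $Q'$ satisfies $Q_O(I)\subseteq Q'(I)$ for all $I\models\erules$. Intersecting over $I\in\Mod_\Sigma(D)$ gives minimality.

For each disjunct $q$ of $Q_S$, with $A$ and $\vec t$ as above, distribute $\land$ over $\lor$ in $\Phi_q$. This gives a finite disjunction of formulas $\psi=\exists\vec z.\,(F\land G)$, where $G$ is a set of $O$-atoms and $F$ is a set of inequalities whose variables are in $\vars{A}$. Discard those in which $F$ contains an inequality $u\neq u$. For each remaining $\psi$, let $q_\psi$ have
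\begin{itemize}
\item the answer tuple $\vec t$ and the standard atoms $G$,
\item the atoms $\C(v)$ for $v\in\vars{A}\cap\vars{G}$, and
\item the inequalities of $F$ all of whose variables occur in $G$.
\end{itemize}

\emph{The query $q_\psi$ is a \CQ.} We only have to check that every term of $\vec t$ occurs in $G$. Let $\mu$ replace the variables of $A$ and $\vec z$ by distinct fresh constants. Then $\mu(F)$ is true, so $\mu(\vec t)\in\poss(\mu(G))$ by Lemma~\ref{lem:phi}. By hypothesis there is a complete $\map$-abstraction $Q$, and Proposition~\ref{prop:poss} with $\erules=\emptyset$ gives $\mu(\vec t)\in Q(\mu(G))\subseteq\consts{\mu(G)}^n$. As $\mu$ is injective on the terms of $\vec t$ and $G$, the claim follows.

\emph{The answers to $q_\psi$ on $I$ are the tuples $\nu(\vec t)$ with $I\models\nu(\psi)$.} If $I\models\nu(\psi)$, then $\nu$ and the witnesses for $\vec z$ give a match of $q_\psi$ with answer $\nu(\vec t)$. Conversely, let $h$ be a match of $q_\psi$ in $I$. Let $\nu$ agree with $h$ on $\vars{A}\cap\vars{G}$, where $h$ takes constant values. Since $\Cst$ is infinite, $\nu$ can send the other variables of $A$ to distinct constants that avoid these values and the constants of $F$. The omitted inequalities are then true, so $I\models\nu(\psi)$, and $\nu(\vec t)=h(\vec t)$.

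By Lemma~\ref{lem:phi}, the union of all the $q_\psi$ is the required query $Q_O$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:perfect}}]
Let $Q$ be a perfect $\Sigma$-abstraction of $Q_S$. Given $I$, let $I^+\supseteq I$ consist of all $O$-atoms over the terms of $I$ and one more variable. Rule heads introduce no constants, so $I^+\models\erules$. By Proposition~\ref{prop:poss},
\[
\poss(I)\subseteq\poss(I^+)\subseteq Q(I^+)\subseteq\consts{I}^n.
\]
Thus $\poss$ is a query, and the same proposition makes it a complete $\map$-abstraction. Theorem~\ref{th:main} now gives a \UCQ{} $Q_O$ with $Q_S(D)\subseteq Q_O^{\cert}(D,\Sigma)\subseteq Q^{\cert}(D,\Sigma)=Q_S(D)$ for all $D$.
\end{proof}

\noindent\textbf{Other ontology languages}
In the proof of Theorem~\ref{th:main}, the ontology serves only to select a class of $O$-instances. The theorem therefore holds, with the same hypothesis on $Q_S$ and the same $Q_O$, when the models of $\erules$ are replaced by an arbitrary class of $O$-instances (an empty intersection being read as $\Cst^n$). This covers disjunctive ontologies and finite-model semantics, for which universal models need not exist. We do not claim this extension for Corollary~\ref{cor:perfect}, whose proof uses the form of the rules.

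\smallskip\noindent\textbf{Size of the abstraction}
A rule with $k$ body atoms contributes at most $|A|^k$ clauses $g(\theta_m)$ to $\Phi_q$. So $\Phi_q$ has polynomial size when $k$ is bounded, and exponential size in general. Distribution need not cost a second exponential, because only quadratically many different inequalities occur in $\Phi_q$. For each set $F\supseteq E$ of them, form the conjunction of $F$ and the heads of those clauses that have no inequality in $F$. Each such formula implies $\Phi_q$. Conversely, if $\Phi_q$ holds, then so does the formula for the set of true inequalities. Using these formulas as the $\psi$ gives a query $Q_O$ of singly exponential size.

\smallskip\noindent\textbf{Discussion on related work}
The only earlier proof of Theorem~\ref{th:main} that we know of is the one in \cite{LMP}. It has to deal with the fact that identifying variables of the source query can make new rules applicable. It does so by splitting the query until all groundings are injective, a device that Cima et al.\ \cite{Cima22} use for abstractions in an epistemic language. Our bodies $B_m$ cannot detect identifications, so Lemma~\ref{lem:phi} holds for all valuations at once. Proposition~\ref{prop:poss} replaces the arguments about universal models.

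The ingredients have well-known precedents. Applying the mapping to the source query underlies the results on UCQ abstractions in \cite{Lutz18,Cima19}. Proposition~\ref{prop:poss} is a semantic counterpart of the adjunction between forward and backward application of GAV mappings in \cite[Lemma~4]{Lutz18}. The set $\poss$ is a strongest necessary condition in the sense of Doherty, {\L}ukaszewicz and Sza{\l}as \cite{Doherty01}, who compute such conditions by second-order quantifier elimination, and taking $D=\nu(A)$ is the minimal substitution idea of Ackermann \cite{Ackermann35}. For Boolean queries, being a possible answer is the complement of the negative query implication of Benedikt et al.\ \cite{Benedikt}, with $O$ visible and $S$ hidden. Making repeated variables and constants explicit is a standard normalization of rules \cite{Ullman88}, and the clauses $g(\theta_m)$ play the role of the conditional tuples of Imieli\'nski and Lipski \cite{IL84}. The predicate $\C$ comes from data exchange \cite{Fagin08}, where the rewriting of source queries over the target schema has also been studied \cite{Arenas10}.

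\smallskip\noindent\textbf{Note.}
Our query $q_\psi$ keeps an inequality $v\neq c$ even when the constant $c$ occurs in no standard atom. This is necessary. For $\map=\{s(x)\to r(x)\}$ and $Q_S(x)=s(x)\land x\neq c$, the query $r(x)\land x\neq c$ is a perfect $\map$-abstraction, whereas $r(x)$ is not minimally complete. Read literally, the chase of a query in \cite[Section~3]{LMP} drops this inequality, so it should be understood as retaining such atoms. The statement of the theorem is unaffected.

\section{Conclusion}

For a source \UCQ{} that has a complete abstraction through a GLAV mapping, the query returning its possible answers is minimally complete for every ontology, and it can be read off the mapping rules. The argument also explains the two extra predicates of the language. Inequalities arise from negating the joins and constants of rule bodies, and $\C$ records that source variables range over constants. We have not revisited the complexity results of \cite{LMP} or their characterization of maximally sound abstractions.

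\begin{thebibliography}{99}

\bibitem{Ackermann35}
W.~Ackermann.
Untersuchungen \"uber das Eliminationsproblem der mathematischen Logik.
\emph{Mathematische Annalen}, 110:390--413, 1935.

\bibitem{Arenas10}
M.~Arenas, J.~P\'erez, J.~L.~Reutter, and C.~Riveros.
Foundations of schema mapping management.
In \emph{Proc.\ PODS}, 2010.

\bibitem{Benedikt}
M.~Benedikt, P.~Bourhis, B.~ten Cate, G.~Puppis, and M.~Vanden Boom.
Inference from visible information and background knowledge.
arXiv:1509.01683.

\bibitem{Cima22}
G.~Cima, M.~Console, M.~Lenzerini, and A.~Poggi.
Monotone abstractions in ontology-based data management.
In \emph{Proc.\ AAAI}, 2022.

\bibitem{Cima19}
G.~Cima, M.~Lenzerini, and A.~Poggi.
Semantic characterization of data services through ontologies.
In \emph{Proc.\ IJCAI}, 2019.

\bibitem{Doherty01}
P.~Doherty, W.~{\L}ukaszewicz, and A.~Sza{\l}as.
Computing strongest necessary and weakest sufficient conditions of first-order formulas.
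In \emph{Proc.\ IJCAI}, 2001.

\bibitem{Fagin08}
R.~Fagin, P.~G.~Kolaitis, L.~Popa, and W.-C.~Tan.
Quasi-inverses of schema mappings.
\emph{ACM Transactions on Database Systems}, 33(2), 2008.

\bibitem{IL84}
T.~Imieli\'nski and W.~Lipski.
Incomplete information in relational databases.
\emph{Journal of the ACM}, 31(4):761--791, 1984.

\bibitem{LMP}
M.~Lecl\`ere, M.-L.~Mugnier, and G.~P\'erution-Kihli.
Abstractions of queries in ontology-based data access.
In \emph{Proc.\ KR}, 2025. Extended version on arXiv, June 2026.

\bibitem{Lutz18}
C.~Lutz, J.~Marti, and L.~Sabellek.
Query expressibility and verification in ontology-based data access.
In \emph{Proc.\ KR}, 2018. arXiv:2011.09176.

\bibitem{Poggi08}
A.~Poggi, D.~Lembo, D.~Calvanese, G.~De Giacomo, M.~Lenzerini, and R.~Rosati.
Linking data to ontologies.
\emph{Journal on Data Semantics}, 10:133--173, 2008.

\bibitem{Ullman88}
J.~D.~Ullman.
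\emph{Principles of Database and Knowledge-Base Systems, Volume I}.
Computer Science Press, 1988.

\end{thebibliography}

\end{document}
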